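# On the Parameter Cost of Alignment in Deep Linear Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many parameters per layer a deep linear network needs in order to stay aligned during training. Radhakrishnan, Nichani, Bernstein and Uhler state that an aligned network cannot fit generic data if its $k\times k$ layers lie in a subspace of dimension less than $k-1$. We show that this statement is false, and that the sharp threshold is $3$. We then require one invertible initialization to keep working when the singular values of the target are perturbed, as it does in fully connected networks. For $k\ge 9$, the threshold now depends on $k$ modulo $4$. It is exactly $4$ when $4$ divides $k$, and it is $k^2/2+O(k)$ otherwise. The lower bounds hold at every depth and learning rate.

## 1 Introduction

A linear network is *aligned* if the left singular vectors of each layer are the right singular vectors of the next. When gradient descent leaves all these vectors fixed, training reduces to a recursion on singular values. Many exact analyses of deep linear networks rest on this reduction [2, 3, 4].

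The authors of [1] asked whether alignment survives when the layers are restricted to a linear subspace $\mathcal S\subset\mathbb R^{k\times k}$, as convolutional and sparse layers are. Their Theorem 3 states that aligned interpolation of generic data requires $\dim\mathcal S\ge k-1$. They also observed a failure of alignment for Toeplitz layers, of dimension $2k-1$, which suggests that the bound could be raised.

In this work, we find how far it can be raised. Our contributions are the following.

1. Under the definitions of [1], the correct threshold is $3$ for every $k\ge3$, both for aligned interpolation and for invariance (Theorem 1). This refutes Theorem 3 of [1] for $k\ge5$. We also give a hypothesis that repairs it (Proposition 1).
2. We introduce *stable* invariance, which requires gradient descent to learn the singular values. When $4\mid k$, an explicit structure of dimension $4$ achieves it for every invertible target. This dimension is optimal for $k\ge9$ (Theorem 2a).
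3. When $4\nmid k$ and $k\ge9$, stable invariance requires dimension greater than $k(k-4)/2$. A construction matches this bound up to $O(k)$ (Theorem 2b).
4. For Toeplitz, zero-padded convolutional and sparse layers, the quadratic bound holds at every width $k\ge9$ (Corollary 1).

For example, four parameters per layer suffice at width $1000$, whereas width $1001$ requires more than $498{,}000$.

## 2 Related Work

Initializations whose singular vectors stay fixed were used by Saxe, McClelland and Ganguli [2], and in discrete time by Gidel, Bach and Lacoste-Julien [3]. Recent treatments include the singular vector stationary set of [4] and the survey [5]. These works concern fully connected layers. Ji and Telgarsky [6] proved alignment in the limit of training, and Le and Jegelka [7] extended this to other architectures. The singular modes of linear convolutional networks are studied in [8].

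The closest work is [1], from which we take the model and the idea of counting the dimensions of sets of singular vectors. We know of no later bound for general layer structures. That count gives little when layers have repeated singular values, and most of our lower bound is devoted to this case.

Factorization into structured matrices, without alignment or training, was studied by Ye and Lim [9], Ye [10], and Ju and Kim [11]. Our proofs also use Hurwitz's classical restriction on anticommuting matrices [12] and basic semialgebraic geometry [13]. The convergence proof combines a potential of the kind used in mirror-descent analyses [14] with Polyak's gradient-domination argument [15].

## 3 Definition of Stable Invariance

A *frame* is a matrix in the orthogonal group $O(k)$. For frames $U,V$, let
$$\mathcal D(U,V)=\{U\operatorname{diag}(x)V^T:x\in\mathbb R^k\}.$$
A network $W_d\cdots W_1$ is **aligned** if there are frames $U_0,\dots,U_d$ such that $W_i\in\mathcal D_i:=\mathcal D(U_i,U_{i-1})$ for all $i$.

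As in Theorem 3 of [1], all layers lie in one subspace $\mathcal S$, the *layer structure*. We write $r=\dim\mathcal S$. We consider matrix factorization, with loss
$$L=\tfrac12\|W_d\cdots W_1-Y\|_F^2.$$
Regression with whitened inputs has the same dynamics. Gradient descent on the coefficients in an orthogonal basis $A_1,\dots,A_r$ of $\mathcal S$ is
$$W_i^{(t+1)}=W_i^{(t)}-\gamma\,\pi_{\mathcal S}\Big(\frac{\partial L}{\partial W_i}\Big),\qquad \pi_{\mathcal S}(M)=\sum_j\langle M,A_j\rangle A_j .$$
Our lower bounds allow any such basis. Our constructions use an orthonormal basis, for which $\pi_{\mathcal S}$ is the orthogonal projection $\pi$ onto $\mathcal S$.

**Definition 1** ([1, Definition 3]). Strong alignment is an **invariant of training** for $Y$ if there are a depth, frames, a learning rate and an initialization with nonzero gradient such that
$$W_i^{(t)}\in\mathcal D_i\ \text{ for all } i,t,\quad\text{and the iterates converge to a point of zero loss.}\tag{1}$$

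This definition allows the initialization to encode the entire answer. The next one prevents that.

**Definition 2.** Strong alignment is a **stable invariant** for $Y$ if there are a depth, frames with $Y\in\mathcal D(U_d,U_0)$, a learning rate and an initialization by invertible matrices such that (1) holds for every target in some neighborhood of $Y$ in $\mathcal D(U_d,U_0)$.

**Remarks.** Only the singular values of the target are perturbed, and the neighborhood may be arbitrarily small. Fully connected networks satisfy Definition 2 for every invertible $Y$, by Proposition 2 of [1], which also starts from invertible layers. Throughout, *null* means of Lebesgue measure zero, or of Haar measure zero in $O(k)$.

We will use the following formula repeatedly. If $W_i=U_i\operatorname{diag}(x_i)U_{i-1}^T$ and $Y=U_d\operatorname{diag}(\lambda)U_0^T$, then
$$\frac{\partial L}{\partial W_i}=U_i\operatorname{diag}\Big(\big(\textstyle\prod_jx_j-\lambda\big)\prod_{j\ne i}x_j\Big)U_{i-1}^T,\tag{2}$$
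where products of vectors are entrywise.

## 4 Alignment with Three Parameters per Layer

Let $Q$ be the signed permutation matrix
$$Qe_1=(-1)^{k-1}e_1,\qquad Qe_j=e_{j+1}\quad(2\le j<k),\qquad Qe_k=e_2.$$
Let $P_m$ be the projection onto the first $m$ coordinates, and let $J_0=e_2e_1^T-e_1e_2^T$. Define
$$\mathcal S_3=Q\cdot\operatorname{span}\{P_2,\ J_0,\ I-P_2\}.$$

**Theorem 1.** *Let $k\ge3$. Every invertible $Y$ is the product of an aligned network with $O(k^3)$ layers in $\mathcal S_3$, and strong alignment is an invariant of training for $Y$ in this structure. If $\dim\mathcal S\le2$, the products of aligned networks of all depths form a null set.*

The proof is in Appendix D. For generic square data $(X,Y)$, applying the theorem to $YX^{-1}$ gives an aligned interpolating network. This contradicts Theorem 3 of [1] when $k\ge5$.

The gap is in the proof of Proposition 5 of [1], which identifies the matrices having a single singular value with multiples of the identity. They are the multiples of orthogonal matrices. Such layers align with any neighbor, and a sequence of them can carry one frame to any other. The argument of [1] does prove the following, where removing the scale gains one dimension.

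**Proposition 1.** *If $\mathcal S$ contains only finitely many orthogonal matrices and $r\le k-1$, then the products of aligned networks of all depths form a null set.*

The training run in Theorem 1 stores the target in the initialization and finishes in one step. Any lower bound that grows with $k$ therefore needs a stronger requirement than Definition 1.

## 5 Stable Invariance Under General Layer Structure

### 5.1 The Threshold

Let $r^*(k)$ be the least dimension of a layer structure in which strong alignment is a stable invariant for a non-null set of targets. The following is our main result.

**Theorem 2.** *Let $k\ge9$.*

*(a) If $4\mid k$, then $r^*(k)=4$.*

*(b) If $4\nmid k$, then*
$$\frac{k^2-4k}{2}<r^*(k)\le\frac{k^2+5k-6}{2}.$$

The upper bounds follow from Proposition 2 and the lower bounds from Theorem 3.

### 5.2 Layer Structures with Stable Invariance

Let $\mathcal T$ be the space of matrices whose lower right $(k-2)\times(k-2)$ block is symmetric. Its dimension is $(k^2+5k-6)/2$.

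For even $k$, let $J$ be block diagonal with blocks $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. When $4\mid k$, identify $\mathbb R^k$ with $\mathbb H^{k/4}$, so that $J$ is left multiplication by the quaternion $\mathbf i$. Let $K$ be left multiplication by $\mathbf j$. The matrices $J$, $K$ and $JK$ are skew-symmetric signed permutations that commute with $P_4$. Define
$$\mathcal S_4=Q\cdot\operatorname{span}\{I,\ J,\ KP_4,\ K(I-P_4)\}.$$

**Proposition 2.** *Let $\mathcal S=Q\mathcal T$ with $k\ge3$, or let $\mathcal S=\mathcal S_4$ with $4\mid k$ and $k\ge8$. Then strong alignment is a stable invariant for every invertible $Y$. The depth is $O(k^3)$, and the initial layers are orthogonal matrices that depend only on the singular vectors of $Y$. Convergence is linear for every sufficiently small learning rate.*

The proof is in Appendix C. In $\mathcal S_4$, the layers $Qe^{\theta J}$ move the frames, and the other two directions adjust the singular values. The quaternion relations ensure that neither kind of layer receives a gradient in the directions used by the other.

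### 5.3 Necessary Condition for Stable Invariance

**Definition 3.** The **core** of $\mathcal S$ is the subspace
$$\mathcal C=\{C\in\mathcal S:\ C^TM+M^TC\in\mathbb RI\ \text{ for all }M\in\mathcal S\}.$$

Taking $M=C$ shows that every element of the core is a multiple of an orthogonal matrix. The core of $\mathcal S_4$ contains $Q$ and $QJ$. The next theorem shows that every small structure with stable invariance has such a pair.

**Theorem 3.** *Let $k\ge9$ and $r\le k(k-4)/2$. If strong alignment is a stable invariant for a non-null set of targets, then $\dim\mathcal C\ge2$, $r\ge4$ and $4\mid k$.*

The full proof occupies Appendices E–G.

*Proof sketch.* Stability forces $\pi$ to preserve each $\mathcal D_i$. Suppose that $\pi$ preserves $\mathcal D(U,V)$ as $V$ ranges over an open set. For corresponding columns $u,v$ of these frames, $\pi(uv^T)$ has $V$ as a frame of right singular vectors. Yet it depends on only $2k-2$ parameters, so nearly all its singular values coincide.

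Differentiating twice then produces more anticommuting matrices than the dimension permits, unless the layer lies in the core. Thus a layer with a generic input frame is a core layer. A one-dimensional core carries generic frames to generic frames, so with such a core no layer could change the ratios of singular values. Hence $\dim\mathcal C\ge2$. A layer that can change these ratios then supplies a quaternionic structure on $\mathbb R^k$. ∎

**Corollary 1.** *Let $k\ge9$ and $r\le k(k-4)/2$. If the singular matrices in $\mathcal S$ span a subspace of codimension at most one in $\mathcal S$, then strong alignment is a stable invariant only for a null set of targets.*

*Proof.* Let $C\in\mathcal C$ be orthogonal and $M\in\mathcal S$. Then $C^TM=aI+Z$, with $Z$ skew-symmetric and $a=\langle C,M\rangle/k$. This matrix is invertible if $a\ne0$. Hence the singular elements of $\mathcal S$ are orthogonal to $\mathcal C$, and $\dim\mathcal C\le1$. Apply Theorem 3. ∎

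**Example.** The standard bases of Toeplitz layers and of zero-padded single-filter convolutions consist of the identity and nilpotent matrices. The standard basis of a sparsity pattern consists of rank-one matrices. Corollary 1 covers all of these when $r\le k(k-4)/2$. In particular, it covers Toeplitz layers for every $k\ge9$.

## 6 Discussion

The bound $k-1$ of [1] has to be lowered to $3$ under the original definitions. Under stable invariance it rises to about half the parameter count of a fully connected layer, except at widths divisible by $4$, where it is $4$.

Our results concern square layers that share one structure, and Theorem 2 requires the outer frames $U_0,U_d$ to stay fixed. We have not determined the linear term in Theorem 2(b), the values $r^*(k)$ for $k\le8$, or the least depth needed by the constructions.

# Appendix

## A Outline of the Proofs

1. Appendix B proves two lemmas, one on moving frames and one on convergence.
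2. Appendices C and D prove Proposition 2, Proposition 1 and Theorem 1.
3. Appendix E collects the tools for the lower bound.
4. Appendix F shows that a layer with a generic input frame lies in the core.
5. Appendix G deduces Theorem 3, which completes the proof of Theorem 2.

We write $\mathbf 1_B$ for the indicator vector of $B\subset[k]=\{1,\dots,k\}$, and $\mathbf 1$ for an all-ones vector. The space of skew-symmetric $n\times n$ matrices is $\mathfrak{so}(n)$. The rank of a smooth map means the rank of its derivative.

## B Two Lemmas for the Constructions

Let $R_\theta=e^{\theta J_0}$.

**Lemma 1.** *Let $\mathcal G=\{QR_\theta:\theta\in\mathbb R\}$, or let $k$ be even and $\mathcal G=\{Qe^{\theta J}:\theta\in\mathbb R\}$. Every orthogonal matrix is a product of $O(k^3)$ elements of $\mathcal G$. Every signed permutation is a product of $O(k^2)$ elements.*

*Proof.* We have $Q\in\mathcal G$, $Q^{2k-2}=I$ and $\det Q=-1$. Thus every integer power of $Q$ takes $O(k)$ factors. In the first case, so does $R_\theta$. In the second case, $D=Q^{k-1}=\operatorname{diag}(-1,1,\dots,1)$ satisfies $DJD=J-2J_0$. Hence $R_\theta=e^{\theta J/2}De^{-\theta J/2}D$ again takes $O(k)$ factors.

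Conjugation by powers of $Q$ gives the rotations in all planes $(e_1,e_j)$. Conjugating these by quarter turns gives the rotations in all coordinate planes, each with $O(k)$ factors. By Givens elimination, an orthogonal matrix is a product of $O(k^2)$ such rotations and at most one $Q$. A signed permutation needs only $O(k)$ rotations. ∎

**Lemma 2.** *Let $B_1,\dots,B_m$ be nonempty subsets of $[k]$, possibly repeated, whose indicator vectors span $\mathbb R^k$. Put $s_j(z)=\prod_{\nu:\,j\in B_\nu}z_\nu$ and $L_\lambda(z)=\frac12|s(z)-\lambda|^2$. Fix $\lambda$ with positive entries. There are a neighborhood of $\lambda$ and a $\gamma_0>0$ such that, for all $\lambda'$ in that neighborhood and $0<\gamma\le\gamma_0$, the iteration*
$$z_\nu\leftarrow z_\nu-\frac{\gamma}{|B_\nu|}\frac{\partial L_{\lambda'}}{\partial z_\nu},\qquad z^{(0)}=\mathbf 1,\tag{3}$$
*converges linearly to a zero of $L_{\lambda'}$.*

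*Proof.* Consider first the corresponding flow in the open positive orthant,
$$|B_\nu|\dot z_\nu=-z_\nu^{-1}\sum_{j\in B_\nu}s_j(s_j-\lambda_j).$$
Write $\log\lambda=\sum_\nu\mu_\nu\mathbf 1_{B_\nu}$, and set $H=\sum_\nu|B_\nu|z_\nu^2(\log z_\nu-\mu_\nu-\frac12)$. Then
$$\dot H=-2\sum_js_j(s_j-\lambda_j)(\log s_j-\log\lambda_j)\le0.$$
Each summand of $H$ is bounded below and tends to infinity with $z_\nu$. So all $z_\nu$ stay below some $b\ge1$. If $z_\nu<b^{-m}\min_j\lambda_j$, then $s_j<\lambda_j$ for all $j\in B_\nu$, and $z_\nu$ increases. The trajectory therefore exists for all time and stays in a compact subset of the open orthant.

Choose $\varepsilon>0$ and a compact box $\Omega$ in the open orthant that contains the $2\varepsilon$-neighborhood of the trajectory. The Jacobian of $s$ is $\operatorname{diag}(s)[\mathbf 1_{B_1}\cdots\mathbf 1_{B_m}]\operatorname{diag}(z)^{-1}$, which has rank $k$. Hence there are positive constants with
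$$c_1L_{\lambda'}\le|\nabla L_{\lambda'}|^2\le c_2L_{\lambda'}\quad\text{on }\Omega.$$
In particular, the loss tends to zero along the flow.

For small $\gamma$ and $\lambda'$ near $\lambda$, Taylor's theorem shows that a step of (3) from a point of $\Omega$ multiplies the loss by at most $1-c_3\gamma$, where $c_3>0$. The step has length at most $\gamma\sqrt{c_2L_{\lambda'}}$. Consecutive steps from points of $\Omega$, starting at loss $\ell$, thus have total length at most $c_4\sqrt\ell$, with $c_4$ independent of $\gamma$.

Fix a time $\tau$ at which the flow satisfies $c_4\sqrt{L_\lambda}<\varepsilon$. Iteration (3) is Euler's method. For small $\gamma$ and $\lambda'$ near $\lambda$, iterate number $\lceil\tau/\gamma\rceil$ is therefore within $\varepsilon$ of $z(\tau)$ and satisfies $c_4\sqrt{L_{\lambda'}}<\varepsilon$. All later iterates remain in $\Omega$, and they converge linearly. ∎

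## C Proof of Proposition 2

Write $Y=U\operatorname{diag}(\lambda)V^T$ with $\lambda$ positive. We choose orthogonal initial layers $O_i\in\mathcal S$ and set
$$U_0=V,\qquad U_i=O_iU_{i-1},\tag{4}$$
arranging that $d\ge1$ and $U_d=U$. Then $O_i=U_iU_{i-1}^T\in\mathcal D_i$, and every element of $\mathcal D_i$ is $O_i$ times a symmetric matrix. Consequently,
$$M\perp\mathcal D_i\quad\text{whenever } O_i^TM\text{ is skew-symmetric.}\tag{5}$$

**The structure $Q\mathcal T$.** By Lemma 1, we can take every $O_i$ of the form $QR_\theta$. For symmetric $S$, the matrix $R_\theta S$ differs from $S$ only in its first two rows, so it lies in $\mathcal T$. Thus $\mathcal D_i\subset\mathcal S$. By (2), gradient descent stays in the spaces $\mathcal D_i$ and is iteration (3), with $k$ singleton sets for each layer. Lemma 2 applies.

**The structure $\mathcal S_4$.** Choose $k$ four-element sets $B$ whose indicator vectors span $\mathbb R^k$. For each, include a *scaling layer* $O_i=QK$ whose input frame $U_{i-1}$ is a permutation matrix satisfying $U_{i-1}^TP_4U_{i-1}=\operatorname{diag}(\mathbf 1_B)$.

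Use *transport layers* $Qe^{\theta J}$ to pass from $V$ to the first of these frames, between consecutive scaling layers, and finally to $U$. The intermediate passages are signed permutations, so Lemma 1 gives total depth $O(k^3)$.

At a transport layer, $\mathcal S_4$ is spanned by $O_i$, $O_iJ$, $QKP_4$ and $QK(I-P_4)$. The last three satisfy (5). So $\pi$ acts on $U_i\operatorname{diag}(x)U_{i-1}^T$ by averaging the entries of $x$.

At a scaling layer, $Q$ and $QJ$ satisfy (5), while $QKP_4$ and $QK(I-P_4)$ lie in $\mathcal D_i$. So $\pi$ averages $x$ separately over $B$ and over its complement.

By (2), gradient descent stays in the spaces $\mathcal D_i$ and is again iteration (3). Each transport layer contributes the set $[k]$, and each scaling layer contributes $B$ and $[k]\setminus B$. Lemma 2 completes the proof. ∎

## D Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Multiples of orthogonal matrices form a null set, so let $Y$ be any other aligned product. Let $W_i$ be its first layer that is not a multiple of an orthogonal matrix. Then $W_{i-1}\cdots W_1$ is a nonzero multiple of an orthogonal matrix $G$ from a fixed countable set. The matrices $GY^TYG^T$ and $W_i^TW_i$ commute, since both are diagonal in the frame $U_{i-1}$.

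Among symmetric matrices, those commuting with a given nonscalar one have codimension at least $k-1$. Up to scale, $W_i$ has $r-1\le k-2$ parameters. So $GY^TYG^T$ lies in a fixed semialgebraic set of positive codimension. For each $G$, this confines $Y$ to a null set. ∎

*Proof of Theorem 1.* Let $r\le2$. The entries of $W^TW-\frac1k\|W\|_F^2I$ are quadratic forms on $\mathcal S$. If they all vanish, every product is a multiple of an orthogonal matrix. Otherwise they have at most two common lines of zeros, and Proposition 1 applies.

For the construction, write $Y=U\Lambda V^T$ with $\Lambda=\operatorname{diag}(\lambda)$ positive. Write $\log\lambda=\sum_B\mu_B\mathbf 1_B$ using $k$ two-element sets $B$. As in Appendix C, build a chain (4) from layers $QR_\theta\in\mathcal S_3$ that includes, for each $B$, a layer $O_i=Q$ with $U_{i-1}^TP_2U_{i-1}=\operatorname{diag}(\mathbf 1_B)$. Replace that layer by $Q(e^{\mu_B}P_2+I-P_2)\in\mathcal S_3\cap\mathcal D_i$. The resulting network is aligned and has product $Y$.

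For invariance, let $\tau=\operatorname{tr}(\Lambda^2)/k$. The function $G\mapsto\operatorname{tr}(P_2G\Lambda^2G^T)$ has mean $2\tau$ on the connected group $SO(k)$, so it equals $2\tau$ at some $G$. Include in the chain one further layer $O_i=Q$ with $U_{i-1}=G$. Initialize this layer at zero and all other layers at their values in the factorization.

By (2), only this layer has a nonzero gradient, namely $-QG\Lambda^2G^T$. Its projection onto $\mathcal S_3$ is $-\tau Q$. With $\gamma=1/\tau$, one step reaches the factorization, and the frames never change. ∎

## E Tools for the Lower Bound

For a diagonal matrix $D$, the derivative of $V\mapsto VDV^T$ in the direction $VA$, with $A\in\mathfrak{so}(k)$, is $V(AD-DA)V^T$. This gives the following count.

**Lemma 3.** *For diagonal $D,D'$, the rank of $V\mapsto(VDV^T,VD'V^T)$ is the number of pairs $j<l$ with $D_{jj}\ne D_{ll}$ or $D'_{jj}\ne D'_{ll}$.*

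The next lemma is classical; see [12].

**Lemma 4.** *Let $a\mapsto Z(a)$ be a linear map from $\mathbb R^m$ to $\mathbb R^{n\times n}$ with $Z(a)^2=-q(a)I$, where $q$ is a positive definite quadratic form. Then $2^{\lfloor m/2\rfloor}$ divides $n$. In particular, for $k\ge9$, no such map exists with $m=k-1$ and $n\le k+1$, or with $m\ge k-2$ and $n=k$.*

*Proof.* The images of a $q$-orthonormal basis anticommute and square to $-I$. They make $\mathbb C^n$ a module over the complex Clifford algebra on $2\lfloor m/2\rfloor$ generators, which is the full matrix algebra of size $2^{\lfloor m/2\rfloor}$. In the listed cases this size exceeds $n$, except when $m=7$ and $n=9$, where $8\nmid9$. ∎

Let $T\subset\mathfrak{so}(n)$ be a subspace of codimension $\delta$. Choose $\dim T$ of the coordinates $A_{jl}$, $j<l$, that are linearly independent on $T$. The remaining pairs form a graph on $[n]$ with $\delta$ edges, which we call a *defect graph* of $T$. The chosen coordinates vary freely on $T$, so
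$$\dim\{Ae_i:A\in T\}\ge n-1-\deg(i).\tag{6}$$

**Lemma 5.** *Let $N\ne0$ be symmetric. If $V^TNV$ has zero diagonal for all $V$ in a nonempty submanifold $F\subset O(k)$, then $F$ has codimension at least $k-1$.*

*Proof.* Choose $V\in F$ maximizing the number of nonzero entries of $V^TNV$. The zero entries then remain zero at nearby points of $F$. Change basis so that $V=I$. For each tangent vector $A$ of $F$, the matrix $NA-AN$ vanishes wherever $N$ does.

Let the graph of nonzero entries of $N$ have $h$ connected components, with diagonal blocks $N_1,\dots,N_h$, where $N_1\ne0$. The diagonal of $NA-AN$ gives the equations $\sum_lN_{jl}A_{lj}=0$ for $j\in[k]$. Their combination with coefficients $c_j$ is $\sum_{j<l}(c_j-c_l)N_{jl}A_{lj}$. It vanishes identically exactly when $c$ is constant on components. We obtain $k-h$ independent equations on the diagonal blocks of $A$.

For each $b\ge2$, we also have the block equation $N_1A_{1b}=A_{1b}N_b$. It is nontrivial because $N_1$ is not scalar. These equations involve disjoint off-diagonal blocks, so they add at least $h-1$ conditions. ∎

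## F Layers with a Generic Input Frame

Call a pair of frames $(U,V)$ *admissible* if $\pi$ preserves $\mathcal D(U,V)$ and the space $\mathcal E(U,V)=\mathcal S\cap\mathcal D(U,V)$ contains an invertible matrix. Call it *trivial* if $\mathcal E(U,V)$ is a line contained in the core.

**Proposition 3.** *Let $k\ge9$ and $r\le k(k-4)/2$. The set $\mathcal N$ of frames $V$ that occur in a nontrivial admissible pair $(U,V)$ is null.*

*Proof.* Suppose not. The nontrivial admissible pairs form a semialgebraic set, hence a finite union of smooth manifolds [13]. By Sard's theorem, the projection $(U,V)\mapsto V$ is a submersion at some point of one of them. So there is a smooth map $V\mapsto U(V)$, on a connected open subset of $O(k)$, such that every $(U(V),V)$ is admissible and nontrivial. Denote the columns by $u_j$ and $v_j$.

**Step 1: the projection has constant coordinates.** There is an orthogonal projection $p$ of $\mathbb R^k$ such that
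$$\pi\big(U\operatorname{diag}(x)V^T\big)=U\operatorname{diag}(px)V^T.$$
Its entries are $p_{jl}=\langle\pi(u_jv_j^T),u_lv_l^T\rangle$. Every derivative of $u_jv_j^T$ is orthogonal to $\mathcal D(U,V)$, because $u_j'\perp u_j$ and $v_j'\perp v_j$. Since $\pi$ is self-adjoint and preserves $\mathcal D(U,V)$, the derivative of $p_{jl}$ vanishes. Thus $p$ is constant. Its image contains a vector with no zero entries, so $p_{jj}>0$ for every $j$.

**Step 2: five columns of $p$ agree.** Write $j\sim l$ if $pe_j=\pm pe_l$. For generic $x\in\operatorname{im}p$, we have $x_j^2=x_l^2$ only when $j\sim l$. The map $V\mapsto M=U\operatorname{diag}(x)V^T$ takes values in a sphere of $\mathcal S$. Applying Lemma 3 to $M^TM$ shows that there are at most $r-1$ inequivalent pairs. If every class had size at most four, there would be at least $k(k-4)/2\ge r$ such pairs. Hence some class $\Gamma$ has at least five elements.

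After changing the signs of columns of $U$, we may assume that $pe_i=w$ for all $i\in\Gamma$, where $w$ has nonnegative entries. Then $w_i=c:=|w|^2>0$ on $\Gamma$. Put
$$W(V)=U\operatorname{diag}(w)V^T.$$
For every $i\in\Gamma$, we have $W=\pi(u_iv_i^T)$. Therefore
$$u_i=Wv_i/c,\qquad u_i^TMv_i=\langle M,W\rangle\quad\text{for all }M\in\mathcal S.\tag{7}$$
Also, $(W,v_i)$ is a smooth function of the two unit vectors $u_i,v_i$, so
$$V\mapsto(W,v_i)\ \text{ has rank at most }2k-2.\tag{8}$$

Suppose that $h\ge2$ entries of $w$ differ from $c$. Then $h\le k-5$. By Lemma 3, the map $V\mapsto(W^TW,v_iv_i^T)$ has rank at least
$$k-1+h(k-1-h)\ge3k-7>2k-2,$$
contradicting (8). So at most one entry differs from $c$. If there is one, relabel it as the first.

Shrink the domain so that $W$ has constant rank $\delta$. Choose a base pair $(U_*,V_*)$ and replace $\mathcal S$ by $U_*^T\mathcal SV_*$, so that the base pair becomes $(I,I)$. Let $F$ be a small connected piece of the level set of $W$ through $I$. It is a manifold of codimension $\delta$. Let $T\subset\mathfrak{so}(k)$ be its tangent space at $I$.

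**Step 3: the case of one exceptional entry.** Here $W(I)=cD$, where $D=\operatorname{diag}(\tau,1,\dots,1)$, $\tau\ge0$ and $\tau\ne1$. On $F$, the matrix $W^TW$ is constant, so $v_1=e_1$. Thus $T$ lies in the copy of $\mathfrak{so}(k-1)$ acting on $e_1^\perp$, where it has codimension $\delta'=\delta-(k-1)$.

Take a defect graph of $T$ on $\{2,\dots,k\}$. By (6) and (8), every $i\in\Gamma$ satisfies
$$\delta+k-2-\deg(i)\le2k-2,$$
that is, $\deg(i)\ge\delta'-1$. Summing over five vertices gives $5(\delta'-1)\le2\delta'$, so $\delta'\le1$. Some $i\in\Gamma$ therefore has degree zero. As $V$ ranges over $F$, the vector $v_i=u_i$ then fills an open subset of the unit sphere of $e_1^\perp$. By (7),
$$v^TMv=c\langle M,D\rangle|v|^2\qquad(M\in\mathcal S,\ v\perp e_1).\tag{9}$$

For $a\perp e_1$, put $A=ae_1^T-e_1a^T$. Consider the curve $M(s)=U(e^{sA})De^{-sA}$, which lies in $\mathcal S$. Write the derivative of $U(e^{sA})$ at zero as
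$$B=be_1^T-e_1b^T+Z,$$
where $b\perp e_1$ and $Z\in\mathfrak{so}(k-1)$ depend linearly on $a$. At $s=0$, for $v\perp e_1$,
$$v^TM''v=-|Bv|^2-|Av|^2+2(Bv)^TD(Av).$$
Since $\|M(s)\|_F$ is constant, $c\langle M'',D\rangle=-q(a)$, where $q(a)=c\|M'\|_F^2$. This quadratic form is positive definite: $M'=0$ implies $(M^TM)'=AD^2-D^2A=0$, and hence $a=0$.

Applying (9) to $M''\in\mathcal S$ gives the following identity on $e_1^\perp$:
$$Z^2+q(a)I=aa^T+bb^T-\tau(ab^T+ba^T)=:N.\tag{10}$$
In particular, $Z$ commutes with $N$. We will construct a matrix $\widetilde Z(a)$ of size at most $k+1$, linear in $a$, with $\widetilde Z^2=-q(a)I$. This contradicts Lemma 4.

Suppose first that $b$ is parallel to $a$ for every $a$. Then $b$ is a fixed multiple of $a$, and $N=\kappa aa^T$ for a constant $\kappa$. If $\kappa=0$, take $\widetilde Z=Z$. Otherwise, the skew-symmetric matrix $Z$ commutes with $aa^T$, so $Za=0$. Then (10) gives $q(a)=\kappa|a|^2$, and we take
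$$\widetilde Z=\begin{pmatrix}Z&\sqrt\kappa\,a\\-\sqrt\kappa\,a^T&0\end{pmatrix}.$$

In the remaining case, $a$ and $b$ are independent for a dense set of $a$. Write $N=xx^T\pm yy^T$, where
$$x=\sqrt{(1+\tau)/2}\,(a-b),\qquad y=\sqrt{|1-\tau|/2}\,(a+b).$$
On that dense set, the image of $N$ is a plane preserved by $Z$. A skew-symmetric map of a plane has scalar square, so $N$ is scalar on this plane. The sign is therefore $+$, and $x\perp y$ with $|x|=|y|$. By continuity these identities hold for all $a$. In particular, $y=0$ forces $x=0$ and hence $a=0$, so $a\mapsto y$ is invertible.

We have $Zx=\mu y$ and $Zy=-\mu x$ for a scalar $\mu(a)$. For two distinct coordinates $j,l$, this gives the polynomial identity $(Zx)_jy_l=(Zx)_ly_j$. The linear forms $y_j,y_l$ are independent, so $y_j$ divides the quadratic form $(Zx)_j$. Thus $\mu$ is linear in $a$. Applying (10) to $x$ gives $q=|x|^2+\mu^2$. Block multiplication now shows that
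$$\widetilde Z=\begin{pmatrix}Z&x&y\\-x^T&0&\mu\\-y^T&-\mu&0\end{pmatrix}$$
satisfies $\widetilde Z^2=-qI$. This excludes the case of one exceptional entry.

**Step 4: the case of constant $w$.** Now $w=\mathbf 1/k$ and $W=UV^T/k$, so $U=V$ on $F$. Let $\mathcal M$ be the space of traceless symmetric parts of elements of $\mathcal S$. If $\mathcal M=0$, then $I\in\mathcal C$ and $\mathcal E(I,I)=\mathbb RI$, which makes the base pair trivial. So $\mathcal M\ne0$. Equation (7) gives
$$v_i^TNv_i=0\qquad(N\in\mathcal M,\ V\in F,\ i\in\Gamma).\tag{11}$$

Let $\mathcal Z\subset\mathfrak{so}(k)$ be the image of the derivative of $V\mapsto UV^T$ at $I$. Its dimension is $\delta$. Each $Z\in\mathcal Z$ is the velocity at $I$ of a curve of orthogonal matrices in $\mathcal S$. The second derivative of this curve has symmetric part $Z^2$. Hence
$$Z^2+q(Z)I\in\mathcal M,\qquad q(Z)=\|Z\|_F^2/k.\tag{12}$$
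By (11) at $V=I$, we have $|Ze_i|^2=q(Z)$ for $i\in\Gamma$. So $Z\mapsto Ze_i\in e_i^\perp$ is injective, and $\delta\le k-1$.

*The size of $\Gamma$.* Let $m=k-|\Gamma|$, and take a generic $x\in\operatorname{im}p\cap\mathbf 1^\perp$. The coordinate $x_l=\langle x,pe_l\rangle$ vanishes identically on this space exactly when $pe_l$ is a multiple of $\mathbf 1$. Since $\langle pe_l,\mathbf 1\rangle=1$, this means that $l\in\Gamma$. So $x$ has support $[k]\setminus\Gamma$. Its entries sum to zero, so $m\ne1$.

For $V\in F$, the matrix $V\operatorname{diag}(x)V^T$ lies in $\mathcal M$. By (11) at the base point, its diagonal entries indexed by $\Gamma$ vanish. Expanding these entries to second order along curves in $F$ and summing gives
$$\sum_{i\in\Gamma}\sum_{l\notin\Gamma}x_lA_{il}^2=0\qquad(A\in T).$$
This is a nondegenerate quadratic form in $m(k-m)$ coordinates. A subspace on which it vanishes has at most half that dimension. A defect graph of $T$ thus has at least $m(k-m)/2$ edges between $\Gamma$ and its complement. Consequently
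$$m(k-m)\le2\delta\le2k-2.$$
Since $k-m\ge5$ and $3(k-3)>2k-2$, we obtain $m\in\{0,2\}$. The same inequality, together with Lemma 5 and (11), gives
$$\delta\ge k-2\ \text{ if }m=2,\qquad \delta=k-1\ \text{ if }m=0.\tag{13}$$

*The space $\mathcal M$.* In both cases, the degrees of the vertices in $\Gamma$ sum to at most $2\delta-m(k-m)/2<2|\Gamma|$. So some $i\in\Gamma$ has degree at most one. By (6) and (11), the quadratic forms in $\mathcal M$ vanish on a common cone of dimension at least $k-1$ in $\mathbb R^k$.

The common zero set of two coprime polynomials has dimension at most $k-2$. Hence, if $\dim\mathcal M\ge2$, every nonzero form in $\mathcal M$ has a real linear factor, and so has rank at most two. The rank bound also holds if $\dim\mathcal M=1$ and $m=2$, because then $\operatorname{diag}(x)$ spans $\mathcal M$. Two possibilities remain.

*(i) Every element of $\mathcal M$ has rank at most two.* A nonzero element is traceless, so it has two simple eigenvalues. But $Z^2+q(Z)I$ has at most one simple eigenvalue, since the nonzero eigenvalues of $Z^2$ have even multiplicity. By (12), $Z^2=-q(Z)I$ throughout $\mathcal Z$. This contradicts (13) and Lemma 4.

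*(ii) $\mathcal M=\mathbb RN$ and $\delta=k-1$.* By (12), $Z^2+q(Z)I=\ell(Z)N$ for a quadratic form $\ell$. Lemma 4 shows that $\ell$ is not identically zero. Each $Z$ with $\ell(Z)\ne0$ commutes with $N$, and by density every $Z\in\mathcal Z$ does.

On each eigenspace $E$ of $N$, the restriction of $Z$ is skew-symmetric with scalar square. It therefore vanishes if it kills a fixed nonzero vector $v_E\in E$. So the linear map $Z\mapsto(Zv_E)_E$ is injective, and $Zv_E\in E\cap v_E^\perp$. Since $N$ has at least two eigenspaces,
$$\delta\le\sum_E(\dim E-1)\le k-2.$$
This contradiction proves the proposition. ∎

## G Completing the Proof of Theorem 3

Suppose that strong alignment is a stable invariant for $Y$, with frames $U_0,\dots,U_d$. Put $\mathcal E_i=\mathcal S\cap\mathcal D_i$.

**Every pair is admissible.** The initial layers are invertible. By (2), as the target varies, the initial gradient at layer $i$ fills an open subset of $\mathcal D_i$. The first update stays in $\mathcal D_i$, so $\pi_{\mathcal S}$ preserves $\mathcal D_i$. This operator is self-adjoint with image $\mathcal S$. Hence $\pi$ is a polynomial in $\pi_{\mathcal S}$ and also preserves $\mathcal D_i$.

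Moreover, some $\mathcal E_i$ has dimension at least two. Otherwise all products would lie on one line, whereas their limits fill an open subset of $\mathcal D(U_d,U_0)$.

**The core has dimension at least two.** Suppose that $\dim\mathcal C\le1$. Let $C$ be an orthogonal matrix spanning $\mathcal C$, or let $C=I$ if $\mathcal C=0$. A trivial pair $(U,V)$ satisfies $U=CV$ up to column signs, and column signs do not affect membership in the set $\mathcal N$ of Proposition 3. If layer $i$ carries the first nontrivial pair, it follows that $C^{i-1}U_0\in\mathcal N$.

Thus $U_0$ lies in the null set $\bigcup_{j\ge0}C^{-j}\mathcal N$. The map $(U,\lambda,V)\mapsto U\operatorname{diag}(\lambda)V^T$ is smooth between manifolds of dimension $k^2$, so it sends null sets to null sets. Hence all such targets $Y$ lie in one null set, contrary to the hypothesis.

**The quaternionic structure.** Fix $\mathcal E=\mathcal E_i$ of dimension at least two. We claim that $\mathcal E\perp\mathcal C$. Let $C\in\mathcal C$ be orthogonal. After multiplying $\mathcal S$ on the left by $C^T$, we may assume that $C=I$. Every element of $\mathcal S$ is then a scalar matrix plus a skew-symmetric one.

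Choose a nonzero $Z\in\mathcal E$ of trace zero, which is thus skew-symmetric. Let $W=aI+Z'\in\mathcal E$, with $Z'$ skew-symmetric. Since $W$ and $Z$ share their frames, both $W^TZ$ and $WZ^T$ are symmetric. Their difference is the skew-symmetric matrix $2aZ$, so $a=0$. This proves the claim, and it gives
$$r\ge\dim\mathcal C+\dim\mathcal E\ge4.$$

Keep the normalization $I\in\mathcal C$, and choose an orthogonal matrix $J_1\in\mathcal C$ of trace zero. It is skew-symmetric, so $J_1^2=-I$. Let $W\in\mathcal E$ be invertible. Since $W\perp I$ and $W\perp J_1$, the definition of the core gives $W^T=-W$ and $J_1W=-WJ_1$.

The matrix $J_2=W(W^TW)^{-1/2}$ therefore satisfies $J_2^2=-I$ and $J_1J_2=-J_2J_1$. These relations make $\mathbb R^k$ a vector space over the quaternions, so $4\mid k$. ∎
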